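# Short Proofs for Optimal Noise Budgeting and Private Release of Datacubes

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to release linear queries under differential privacy is to perturb a set of "strategy" queries and recover the desired answers from them. Cormode, Procopiuc, Srivastava and Yaroslavtsev studied how to divide the privacy budget among the strategy queries. Their main theorem says that one budget per group of disjoint queries is optimal. Their main application is an error bound for all $k$-way marginals.

In this paper, we give short proofs for both. The budgeting theorem is false as printed. We identify exactly when its conclusion holds, and prove it in all those cases by one averaging step. We obtain the bounds for marginals at full strength, for pure and approximate privacy together, without solving an optimization problem.

## 1 Introduction

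Marginals, or contingency tables, are among the most common summaries of sensitive data. Releasing them privately requires noise, and their accuracy depends on where the noise is placed. Cormode et al. [3] proposed to partition the noisy queries into groups, with each individual affecting one query per group, and to optimize a single budget for each group. They state two principal results.

- **The budgeting theorem** [3, Theorem 3.4]. If the queries within each group carry equal weight in the error, then the best group budgets are optimal among all budgets.
- **The bounds for marginals** [3, Lemma 4.2]. Over $d$ binary attributes, optimally budgeted Fourier coefficients give every $k$-way marginal an expected $L^1$ error of
$$O\Big(\tfrac k\varepsilon\sqrt{\tbinom dk\tbinom{d+k}k}\Big)\qquad\text{and}\qquad O\Big(\tfrac1\varepsilon\sqrt{k\tbinom{d+k}k\log(1/\delta)}\Big)$$
under $\varepsilon$- and $(\varepsilon,\delta)$-differential privacy, respectively. The proof and the summary table in [3] assume $k<d/2$.

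The first statement cannot be proved as it stands, as the running example of [3] shows.

**Example.** Let $A$ and $B$ be binary attributes. We add Laplace noise directly to the two cells of the marginal on $A$ and the four cells of the marginal on $A,B$, and minimize the total variance. The grouping
$$\{A{=}0,\ AB{=}10,\ AB{=}11\},\qquad \{A{=}1,\ AB{=}00,\ AB{=}01\}$$
meets every hypothesis of the budgeting theorem, and has the fewest possible groups. The best group budgets are $\varepsilon/2$ each, for a total variance of $48/\varepsilon^2$. But budget $4\varepsilon/9$ on the cells of $A$ and $5\varepsilon/9$ on the others is feasible, and gives $46.17/\varepsilon^2$, as computed in [3, Section 1]. ∎

**The Strategy/Recovery approach.** Barak et al. [1] introduced the Fourier strategy for marginals, and Li et al. [9] studied general strategy matrices. For trees, Hay et al. [7] spend the same budget on each level, while Cormode et al. [2] derive geometric budgets from a cube-root rule. We borrow both of these allocations.

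In [3], the budgeting theorem rests on the claim that an optimal solution can be equalized within groups. The proof of that claim is omitted, and it is the step that fails above. The bounds for marginals are derived there in five steps:

1. Solve the budgeting problem by Lagrange multipliers, once for each type of noise.
2. Compute the weight of each Fourier coefficient.
3. Remove the resulting fractional powers by a power-mean inequality.
4. Rearrange the products of binomial coefficients.
5. Bound the remaining sum using Vandermonde's identity.

Fawaz et al. [6] independently found optimal Fourier budgets for convolutions by convex duality. Xiao et al. [10] gave a Gaussian mechanism for marginals that is optimal over all strategies, and Lebeda et al. [8] gave a simpler one using weighted Fourier coefficients. We do not reprove that stronger form of optimality. It concerns Gaussian noise only, and the exact error in [8] is a sum involving square roots of binomial coefficients, which must still be estimated as in steps 3–5.

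**Our Contributions.**

- We prove the budgeting theorem in every instance where its conclusion is true. The budgets seen by any one individual form a feasible choice of group budgets, and we average over individuals. This step uses no convexity, derivatives or formula for the optimum.
- We prove both bounds for marginals by giving each Fourier level an equal share of the budget. This removes steps 1–4.
- As a by-product, geometric budgets improve the two bounds by factors of $k^{1/2}$ and $k^{1/4}$.

**Organization.** Section 2 fixes notation. Section 3 treats budgeting, Section 4 treats marginals, and Section 5 concludes. The appendices contain the improved bounds and two limiting examples. The main proofs do not depend on them.

## 2 Definitions

A database is a vector of counts $x\in\mathbb R^N$. Two databases are *neighbors* if one is obtained from the other by adding a record. If neighbors instead differ by replacing a record, all budgets below should be halved.

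**Definition 2.1 (Differential privacy [4, 5]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. When $\delta=0$, it is $\varepsilon$-differentially private.

We treat two types of noise together:
$$(p,\kappa)=(1,\,2)\ \text{ for Laplace noise},\qquad (p,\kappa)=(2,\,2\ln(2/\delta))\ \text{ for Gaussian noise}.$$

**Theorem 2.1 (Laplace and Gaussian mechanisms [5, Theorems 3.6 and A.1]).** *Suppose $\|f(x)-f(x')\|_p\le\Delta$ for all neighbors. Add independent centered noise of variance $\kappa\Delta^2/\varepsilon^2$ to each coordinate of $f(x)$. The result is $\varepsilon$-differentially private for Laplace noise. It is $(\varepsilon,\delta)$-differentially private for Gaussian noise when $\varepsilon,\delta\in(0,1)$.*

The usual restriction $\varepsilon<1$ on this Gaussian calibration plays no role in our error bounds.

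**Strategies, recovery and budgets.** Write the query matrix as $Q=RS$, where the *strategy* $S$ has $m$ nonzero rows. Given budgets $\varepsilon_1,\dots,\varepsilon_m>0$, we release $y=R(Sx+\nu)$. The $\nu_i$ are independent and centered, with variance $\kappa/\varepsilon_i^2$.

For weights $a_\ell\ge0$, the error $\sum_\ell a_\ell\operatorname{Var}(y_\ell)$ equals $\sum_i b_i/\varepsilon_i^2$, where $b_i=\kappa\sum_\ell a_\ell R_{\ell i}^2$. The *optimal budgets* solve
$$\text{Minimize } \sum_{i=1}^m \frac{b_i}{\varepsilon_i^2}\qquad\text{subject to }\ \sum_{i=1}^m\big(|S_{ij}|\,\varepsilon_i\big)^p\le\varepsilon^p\quad(1\le j\le N).\tag{1}$$
Feasible budgets are private: apply Theorem 2.1 to $f(x)=(\varepsilon_i(Sx)_i)_i$ with $\Delta=\varepsilon$, and divide coordinate $i$ by $\varepsilon_i$. Allowing zero budgets on rows with $b_i=0$ would not change the infimum in (1).

## 3 Optimal Noise Budgeting

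### 3.1 The Grouped Problem

Let $T_i=\{j:S_{ij}\neq0\}$ be the support of row $i$. The following restates Definitions 3.1 and 3.2 of [3].

**Definition 3.1.** A map $G:[m]\to[g]$ is a *grouping* of $S$ if, for each group $r$, the supports of its rows partition $[N]$ and their nonzero entries have a common magnitude $C_r$. The recovery $R$ is *consistent with $G$* if $b_i$ is constant on each group.

Let $s_r=\sum_{i:G(i)=r}b_i$. A group with $s_r=0$ needs no budget and can be dropped, so we assume all $s_r>0$. Giving budget $\eta_r>0$ to every row of group $r$ turns (1) into
$$\text{Minimize } \sum_{r=1}^g \frac{s_r}{\eta_r^2}\qquad\text{subject to }\ \sum_{r=1}^g(C_r\eta_r)^p\le\varepsilon^p.\tag{2}$$
The solution of (2) is known [2, 3]. We verify it for completeness.

**Lemma 3.1.** *The unique solution of (2) is $\eta_r=\big(s_r/(\lambda C_r^p)\big)^{1/(p+2)}$, where $\lambda>0$ makes the constraint tight. Its value is*
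$$W=\lambda\varepsilon^p=\varepsilon^{-2}\Big(\sum_r (C_r^2s_r)^{p/(p+2)}\Big)^{(p+2)/p}.$$

*Proof.* We have $s_r/\eta_r^2=\lambda(C_r\eta_r)^p$. By AM–GM, $u^{-2}\ge1+\frac2p(1-u^p)$ for $u>0$, with equality only at $u=1$. Hence a feasible point $(u_r\eta_r)_r$ has value
$$\lambda\sum_r(C_r\eta_r)^pu_r^{-2}\ \ge\ \lambda\varepsilon^p+\frac{2\lambda}p\Big(\varepsilon^p-\sum_r(C_ru_r\eta_r)^p\Big)\ \ge\ \lambda\varepsilon^p,$$
with equality exactly when all $u_r=1$. Solving the tight constraint for $\lambda$ gives the formula. ∎

### 3.2 Optimality via Averaging

**Definition 3.2.** The recovery $R$ is *balanced for $G$* if some probability distribution $\mu$ on the columns satisfies $\mu(T_i)=b_i/s_{G(i)}$ for every row $i$.

In words, a random column picks each row with probability equal to that row's share of the weight of its group.

**Theorem 3.2.** *Let $G$ be a grouping of $S$, and let $\eta$ solve (2). The budgets $\varepsilon_i=\eta_{G(i)}$ are optimal for (1) if and only if $R$ is balanced for $G$.*

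*Proof.* These budgets are feasible for (1), and their value is the optimum $W$ of (2).

*Sufficiency.* Take any feasible budgets $(\varepsilon_i)$ for (1). A column $j$ meets exactly one row of each group, and its constraint in (1) says that the budgets of these $g$ rows are feasible for (2). So $\sum_{i:\,j\in T_i}s_{G(i)}/\varepsilon_i^2\ge W$. Averaging over $j\sim\mu$ gives
$$\sum_i\frac{b_i}{\varepsilon_i^2}=\sum_i\mu(T_i)\frac{s_{G(i)}}{\varepsilon_i^2}\ \ge\ W.$$

*Necessity.* Let $\pi_i=b_i/s_{G(i)}$, and let $v_j\in\{0,1\}^m$ mark the nonzero entries of column $j$. If $R$ is not balanced, then $\pi$ lies outside the convex hull of the $v_j$. So some $h\in\mathbb R^m$ has $\langle h,\pi\rangle>\max_j\langle h,v_j\rangle$. Since $\pi$ and all the $v_j$ have coordinate sum $g$, we can add a constant to the entries of $h$ to make this maximum $0$.

For small $\tau\ge 0$, define budgets by $\varepsilon_i^p=\eta_r^p+\tau h_i/C_r^p$, where $r=G(i)$. They are feasible, since column $j$ uses $\varepsilon^p+\tau\langle h,v_j\rangle\le\varepsilon^p$. By Lemma 3.1, the derivative of their value at $\tau=0$ is
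$$-\frac2p\sum_i\frac{b_ih_i}{C_{G(i)}^p\,\eta_{G(i)}^{p+2}}=-\frac{2\lambda}p\langle h,\pi\rangle<0.$$
Thus the group budgets are not optimal. ∎

The sufficiency argument is a form of weak duality, with $\mu$ as the certificate. For the standard strategies, the uniform distribution works.

**Corollary 3.3.** *If $R$ is consistent with $G$, and rows in the same group have supports of equal size, then the solution of (2) is optimal for (1).*

*Proof.* Let $\mu$ be uniform. In a group of $n$ rows, $\mu(T_i)=1/n=b_i/s_{G(i)}$. ∎

The condition on supports holds for base counts, Fourier coefficients, collections of marginals grouped by marginal, and complete trees and Haar wavelets grouped by level. So the budgeting theorem of [3] is correct for all of these.

**Example.** In general, a better choice of grouping does not repair the printed statement. Let $Q=S$ consist of the indicators of $\{1,2\}$, $\{3,4,5\}$ and the five singletons, with $R=I$ and unit weights. Every grouping has two groups, and $R$ is consistent with it. If the group of $\{1,2\}$ has $n$ rows, then $\{1\}$ and $\{2\}$ lie in the other group, which has $7-n$ rows. Balance would require $1/n=2/(7-n)$, which has no integer solution. ∎

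## 4 Marginals via Fourier Strategies

### 4.1 Marginals and Fourier coefficients

Now let $N=2^d$ and $1\le k\le d$. We identify a record $u$ with the subset of $[d]$ on which its attributes equal 1. For $\alpha\subseteq[d]$ with $|\alpha|=k$, the marginal $C^\alpha x$ has the $2^k$ cells
$$(C^\alpha x)_\gamma=\sum_{u:\,u\cap\alpha=\gamma}x_u,\qquad\gamma\subseteq\alpha.$$

The Fourier strategy [1] has one row $\chi_\beta(u)=(-1)^{|\beta\cap u|}$ for each $\beta\subseteq[d]$ with $|\beta|\le k$. We omit the usual factor $2^{-d/2}$, which only rescales the budgets. All entries are $\pm1$, so the constraints in (1) reduce to $\sum_\beta\varepsilon_\beta^p\le\varepsilon^p$.

From the noisy coefficients $z_\beta=\langle\chi_\beta,x\rangle+\nu_\beta$, we release
$$\tilde C^\alpha_\gamma=2^{-k}\sum_{\beta\subseteq\alpha}\chi_\beta(\gamma)\,z_\beta .$$

**Lemma 4.1.** *Let $V_\alpha=\kappa\sum_{\beta\subseteq\alpha}\varepsilon_\beta^{-2}$. Each cell of $\tilde C^\alpha$ is unbiased with variance $4^{-k}V_\alpha$, and $\mathbb E\|C^\alpha x-\tilde C^\alpha\|_1\le\sqrt{V_\alpha}$.*

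*Proof.* We have
$$\mathbf 1[u\cap\alpha=\gamma]=\prod_{i\in\alpha}\frac{1+\chi_{\{i\}}(\gamma)\chi_{\{i\}}(u)}2=2^{-k}\sum_{\beta\subseteq\alpha}\chi_\beta(\gamma)\chi_\beta(u).$$
So the error in a cell is $2^{-k}\sum_{\beta\subseteq\alpha}\pm\nu_\beta$, which has mean $0$ and variance $4^{-k}V_\alpha$. Its expected magnitude is at most $2^{-k}\sqrt{V_\alpha}$, and there are $2^k$ cells. ∎

The rows $\chi_\beta$ are linearly independent, so $z=Sx^c$ for some real vector $x^c$. The released tables are therefore the exact marginals of $x^c$, and agree with one another.

### 4.2 Error bounds

Split the budget equally among the $k+1$ levels $|\beta|=0,\dots,k$, and equally within each level:
$$\varepsilon_\beta^p=\frac{\varepsilon^p}{(k+1)\binom d{|\beta|}}.\tag{3}$$
These budgets are feasible by construction.

**Theorem 4.2.** *Release all $k$-way marginals by the Fourier strategy, using either the budgets (3) or the budgets that minimize total variance. Then every marginal satisfies the following.*

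1. *Under $\varepsilon$-differential privacy, for $k\le d/2$,*
$$\mathbb E\|C^\alpha x-\tilde C^\alpha\|_1\le\frac{k+1}\varepsilon\sqrt{2\binom dk\binom{d+k}k}.$$
2. *Under $(\varepsilon,\delta)$-differential privacy, for all $k\le d$,*
$$\mathbb E\|C^\alpha x-\tilde C^\alpha\|_1\le\frac1\varepsilon\sqrt{2(k+1)\binom{d+k}k\ln(2/\delta)}.$$

*Proof.* The set $\alpha$ has $\binom ki$ subsets of size $i$, so (3) gives
$$V_\alpha=\frac{\kappa\,(k+1)^{2/p}}{\varepsilon^2}\sum_{i=0}^k\binom ki\binom di^{2/p}.$$
For $p=2$, the sum is $\binom{d+k}k$ by Vandermonde's identity. For $p=1$, each term has an extra factor $\binom di\le\binom dk$. Lemma 4.1 now gives both bounds for the budgets (3).

The total variance $2^{-k}\sum_\alpha V_\alpha$ is strictly convex in the budgets, and the feasible set is convex. Its minimizer is thus unique, and hence invariant under permuting attributes. At the minimizer all $V_\alpha$ are therefore equal, and no larger than their common value under (3). ∎

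The same two-step argument, with geometric budgets in place of (3), gives a better dependence on $k$. Table 1 compares the results.

| Analysis | $\varepsilon$-privacy | $(\varepsilon,\delta)$-privacy |
|---|---|---|
| [3, Lemma 4.2] | $O(kL_1)$, for $k<d/2$ | $O(k^{1/2}L_2)$, for $k<d/2$ |
| Theorem 4.2 | $O(kL_1)$, for $k\le d/2$ | $O(k^{1/2}L_2)$, for $k\le d$ |
| Theorem A.1 | $O(k^{1/2}L_1)$, for $k\le d/2$ | $O(k^{1/4}L_2)$, for $k\le d$ |

*Table 1: Expected $L^1$ error per marginal, where $L_1=\frac1\varepsilon\sqrt{\binom dk\binom{d+k}k}$ and $L_2=\frac1\varepsilon\sqrt{\binom{d+k}k\ln(2/\delta)}$.*

Some restriction on $k$ is necessary under $\varepsilon$-privacy; see Appendix B.

## 5 Concluding Remarks

Group budgets are optimal exactly when the error is an average, over individuals, of the grouped error of the budgets that each individual sees. Equal weights within groups do not ensure this on their own, but they do for the regular strategies listed in Section 3.2. For irregular hierarchies and sketches, balance can be tested by a linear feasibility problem in $\mu$. The bounds for $k$-way marginals need none of this theory, since an equal split across Fourier levels already achieves them.

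## A Fourier Strategy with Geometric Budgets

**Theorem A.1.** *Let $t=k/d$. With the budgets $\varepsilon_\beta^p=\varepsilon^p\,t^{|\beta|}/(1+t)^d$, or with the budgets that minimize total variance, the expected $L^1$ error of each $k$-way marginal is at most*

1. *$e\sqrt{2k}\,L_1$ under $\varepsilon$-differential privacy, for $k\le d/2$;*
2. *$\sqrt{2e}\,k^{1/4}L_2$ under $(\varepsilon,\delta)$-differential privacy, for $k\le d$.*

*Proof.* By the binomial theorem, the geometric budgets are feasible and
$$V_\alpha=\kappa\varepsilon^{-2}(1+t)^{2d/p}\big(1+t^{-2/p}\big)^k .$$
For $n>k$, put $H_n=n^n/\big(k^k(n-k)^{n-k}\big)$. Then $H_{d+k}=t^{-k}(1+t)^{d+k}$ and, when $k<d$, $H_d=t^{-k}(1-t)^{k-d}$.

For $p=2$, we get $V_\alpha=\kappa\varepsilon^{-2}H_{d+k}$. For $p=1$, since $d-k\ge k$,
$$V_\alpha=\kappa\varepsilon^{-2}H_dH_{d+k}\,(1-t^2)^{d-k}(1+t^2)^k\le\kappa\varepsilon^{-2}H_dH_{d+k}.$$

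The sequence $c_n=n!\,e^n/n^n$ is increasing, because $(1+1/n)^n<e$. Also $c_k\le e\sqrt k$ by Stirling's inequality. Hence
$$H_n=\binom nk\frac{c_k\,c_{n-k}}{c_n}\le e\sqrt k\binom nk.$$
Lemma 4.1 gives the bounds. They pass to the optimal budgets as in Theorem 4.2. ∎

## B Limits of the Statements

**Budgeting without balance.** Under the printed hypotheses of [3, Theorem 3.4], the group budgets are within a factor $g^{2/p}$ of optimal, and no smaller factor holds in general.

For the upper bound, feasibility in (1) forces $\varepsilon_i\le\varepsilon/C_{G(i)}$. So the optimum is at least $\varepsilon^{-2}\sum_rs_rC_r^2$. The group budgets $\eta_r=\varepsilon/(g^{1/p}C_r)$ cost exactly $g^{2/p}$ times this amount.

For tightness, let $g\ge2$ and split the columns into $g$ blocks of size $n$. Group $r$ consists of the $n$ singletons in block $r$ and the indicators of the other $g-1$ blocks. Take $Q=S$, $R=I$ and unit weights. Then $W=\kappa\varepsilon^{-2}g^{1+2/p}(n+g-1)$.

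Now fix $\theta\in(0,1)$. Set $\varepsilon_i^p=(1-\theta)\varepsilon^p$ on the singleton rows and $\varepsilon_i^p=\theta\varepsilon^p/(g-1)$ on the block rows. These budgets are feasible, and cost $\kappa\varepsilon^{-2}gn(1-\theta)^{-2/p}$ plus a term independent of $n$. Letting $n\to\infty$ and then $\theta\to0$ gives the ratio $g^{2/p}$.

**Marginals of high order.** Part 1 of Theorem 4.2 fails at $k=d$, even up to constants. By Lemma 3.1, the optimal budgets there all equal $\varepsilon/N$. So the error in a cell is distributed as $X/\varepsilon$, where $X$ is a sum of $N$ independent Laplace variables of scale 1.

We have $\mathbb EX^2=2N$ and $\mathbb EX^4\le24N^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{N/3}.$$
The expected error of the marginal is thus $\Omega(2^{3d/2}/\varepsilon)$, whereas $kL_1\le d\,2^d/\varepsilon$.
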